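# Variable Selection with Gaussian Mixtures Is Consistent without the Gaussian Mixture Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article studies the variable selection method for model-based clustering of Maugis, Celeux and Martin-Magniette (2007). Their consistency theorem concerns the exact maximizer of BIC, when the data follow a Gaussian mixture of known order and form and the parameters stay in a compact set. We remove these three assumptions. The roles of the variables are defined for every distribution with a nonsingular variance matrix. Under a moment condition and a vanishing lower bound on the fitted variances, the backward stepwise algorithm with unstructured variance matrices recovers these roles almost surely for every non-Gaussian distribution. The data need not have a density, and the number of components need not be bounded. The exact maximizer of BIC is also strongly consistent when the data are not a finite Gaussian mixture. When one of the competing models is correct, we characterize its limit and show that it can retain irrelevant variables which the stepwise algorithm discards.

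**Key-words:** Variable selection, Model-based clustering, Misspecification, BIC, Stepwise algorithm, Strong consistency

## 1 Introduction

Cluster analysis looks for groups in a sample of $n$ individuals on which $Q$ variables are measured. In the model-based approach, a Gaussian mixture is fitted and the groups are read from its components. The mixture is usually only a working model. Real groups may be skewed, bounded or discrete, and several components are then needed to describe each of them (Baudry *et al.*, 2010). It is therefore important to know whether the variables selected with such a model are the right ones when the model is wrong.

Raftery and Dean (2006) fit a mixture to a set $S$ of variables, regress the other variables on $S$, and compare the sets $S$ with BIC. Maugis, Celeux and Martin-Magniette (2007, 2009a) let the regression use only a subset $J$ of $S$, and search for $(S,J)$ with a backward stepwise algorithm. They prove that the exact maximizer of BIC equals the true couple $(S_0,J_0)$ with probability tending to one. Their first hypothesis is that the law of the data has a unique representation in the competing models, with a known number $K_0$ of components and a known form $m_0$. Their second is that the estimates and their limits lie in a compact set. Fop and Murphy (2018) review these methods and their competitors.

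Later theoretical results are of two kinds. The first kind concerns the variables. Maugis *et al.* (2009b) extend the theorem to a model with a third variable role, and Marbac and Sedki (2017) study another criterion with a fixed number of components. Ho *et al.* (2025) allow missing values, with $(K_0,m_0)$ known in their theorem on BIC. They also prove, under regularity conditions, the consistency of a procedure based on a lasso-type ranking. These results assume that the mixture model is true.

The second kind concerns the number of components. Keribin (2000) proves the consistency of penalized likelihood under compactness and a known bound on the order. Gassiat and van Handel (2013) remove the bound for location mixtures. Nguyen and Nguyen (2025) weaken the regularity conditions by enlarging the BIC penalty. They also show that, under misspecification, the selected order is Kullback-Leibler optimal among finitely many candidates. Such an optimality property cannot settle our question, since a model with an irrelevant variable in $S$ can approximate the data as well as the model without it.

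In this paper, we keep the BIC penalty and the algorithm of Maugis *et al.* (2007), and we let the law of the relevant variables be arbitrary, apart from one finite moment whose order depends only on $Q$. Compactness is replaced by a lower bound on the fitted variances which may decrease like a power of $n$. The order and the form are selected from the data, and convergence is almost sure. Theorem 1 proves the consistency of the stepwise algorithm. Theorem 2 treats the exact maximizer, for larger collections of forms. To our knowledge, these are the first consistency results for this method under a misspecified mixture.

The main idea is to compare a mixture with its own marginal, rather than with the law of the data. The misspecified part of the likelihood then cancels. What remains is a correctly specified conditional likelihood ratio, which we bound uniformly in the number of components and for any law of the conditioning variables.

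Sections 2 and 3 present the models and define the variable roles. Section 4 recalls the algorithm, and Section 5 contains the theorems and their proofs. Examples are given in Section 6 and limitations are discussed in Section 7. Three appendices collect the technical material.

## 2 Gaussian mixtures as working models

The observations $\mathbf y_1,\mathbf y_2,\dots$ are independent copies of a vector $Y\in\mathbb R^Q$ with law $P$ and nonsingular variance matrix. The variables are partitioned into $T$ blocks, which may be single variables. For a set $S$ of blocks, $Y^S$ is the corresponding subvector, $\sharp S$ its dimension and $P^S$ its law. For a density $f$ on $\mathbb R^{\sharp S}$, we write $\ell_n(f)=\sum_{i=1}^n\ln f(\mathbf y_i^S)$. The density of $\mathcal N(0,aI)$ is denoted $\phi_a$, and $\gamma(d)=d(d+3)/2$ is the number of parameters of a Gaussian law on $\mathbb R^d$.

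Let $\mathcal F(K,m,S)$ be the set of densities $\sum_{k=1}^Kp_k\phi(\cdot\mid\mu_k,\Sigma_k)$ on $\mathbb R^{\sharp S}$ with form $m$. The form is one of the 28 usual sets of constraints on the proportions and on the volumes, shapes and orientations of the $\Sigma_k$ (Celeux and Govaert, 1995). Components may coincide, and free proportions may vanish. Every form contains the form $[pLI]$, with equal proportions and a common spherical variance.

We call *unstructured* the four forms
$$[pLC],\qquad[p_kLC],\qquad[pL_kC_k],\qquad[p_kL_kC_k].$$
Their proportions are equal or free, and their variance matrices are common or free, with no other constraint. Appendix A defines the *stable* collections of forms, which are closed under taking marginals. The largest one contains 24 of the 28 forms.

Since mixture likelihoods can be unbounded, we use a variance floor $a_n>0$ tending to zero, in the spirit of Tanaka and Takemura (2006). Let $\mathcal F_n(K,m,S)$ consist of the elements of $\mathcal F(K,m,S)$ whose matrices $\Sigma_k$ have all their eigenvalues at least $a_n$. No other bound is imposed. Set
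$$\ell_{\rm clust}(K,m,S)=\sup_{f\in\mathcal F_n(K,m,S)}\ell_n(f),\qquad \mathrm{BIC}_{\rm clust}(S|K,m)=2\ell_{\rm clust}(K,m,S)-\lambda(K,m,S)\ln n,$$
where $\lambda(K,m,S)$ is the number of free parameters. These quantities are zero if $S=\emptyset$. Otherwise $K\le\lambda(K,m,S)\le K(\gamma(Q)+1)$.

## 3 Defining and selecting the variable roles

For disjoint sets $U$ and $J$, let $\ell_{\rm reg}(U|J)$ be the maximum loglikelihood of the Gaussian linear regression of $\mathbf y^U$ on $\mathbf y^J$, with an intercept and a free residual variance matrix. Put
$$\mathrm{BIC}_{\rm reg}(U|J)=2\ell_{\rm reg}(U|J)-\nu(U,J)\ln n,\qquad\nu(U,J)=\sharp U\,\sharp J+\gamma(\sharp U),$$
with value zero if $U=\emptyset$. The criterion of Maugis *et al.* (2007) is
$$\mathrm{BIC}(K,m,S,J)=\mathrm{BIC}_{\rm clust}(S|K,m)+\mathrm{BIC}_{\rm reg}(S^c|J).$$
It is defined on
$$\mathcal N_n=\{(K,m,S,J):\ K\in\mathcal K_n,\ m\in\mathcal M,\ J\subseteq S\},$$
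where $\mathcal M$ is a nonempty collection of forms and $\mathcal K_n\subseteq\{2,3,\dots\}$ is deterministic and possibly infinite. For $S\neq\emptyset$ the criterion tends to $-\infty$ with $K$, so its maximum is attained. When $S^c=\emptyset$, the set $J$ plays no role and is reported as $\emptyset$.

We write $W(K,m,S)=\mathrm{BIC}(K,m,S,S)$. For $J\subseteq S$ and $U$ disjoint from $S$,
$$\mathrm{BIC}_{\rm reg}(U|J)\le\mathrm{BIC}_{\rm reg}(U|S)+Q^2\ln n,\qquad \mathrm{BIC}(K,m,S,J)\le W(K,m,S)+Q^2\ln n.\tag{1}$$
For $S'\subseteq S$, the factorization of a Gaussian density gives $\mathrm{BIC}_{\rm reg}(S'^c|S')=\mathrm{BIC}_{\rm reg}(S\setminus S'|S')+\mathrm{BIC}_{\rm reg}(S^c|S)$. Hence
$$W(K,m,S)-W(K,m',S')=\mathrm{BIC}_{\rm clust}(S|K,m)-\mathrm{BIC}_{\rm clust}(S'|K,m')-\mathrm{BIC}_{\rm reg}(S\setminus S'|S').\tag{2}$$

The target of the selection can be defined without any mixture. Call a couple $(S,J)$, with $J\subseteq S$, *admissible* if
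$$Y^{S^c}=b+BY^J+E,$$
where $E$ is a centered Gaussian vector independent of $Y^S$. Call $S$ admissible if $(S,S)$ is. A model $(K,m,S,J)$ is *correct* if $(S,J)$ is admissible and $P^S$ has a density in $\mathcal F(K,m,S)$.

The next statement is a coordinate version of the uniqueness of the subspace in non-Gaussian component analysis (see Blanchard *et al.*, 2006, for that model).

**Proposition 1.** *There is a unique set $S_0$ such that $S$ is admissible if and only if $S\supseteq S_0$. There is a unique $J_0\subseteq S_0$ such that $(S_0,J)$ is admissible if and only if $J\supseteq J_0$. The set $S_0$ is empty if and only if $P$ is Gaussian.*

*Proof.* Suppose $Y$ centered, with variance $\Sigma$, and let $\chi(t)=e^{t'\Sigma t/2}\,\mathbb E e^{it'Y}$. Given $S$, each $t$ is uniquely $t_1+t_2$, with $t_1$ supported on $S$ and $(\Sigma t_2)^S=0$. The variables $t_2'Y$ are the linear combinations of the residuals of the least squares regression on $Y^S$, and $t'\Sigma t=t_1'\Sigma t_1+t_2'\Sigma t_2$.

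Thus $S$ is admissible if and only if $\chi(t_1+t_2)=\chi(t_1)$ for all $t_1,t_2$. This means that $w\mapsto\chi(\Sigma^{-1}w)$ depends only on $w^S$. So $S_0$ is the set of blocks on which this function depends. The set $J_0$ consists of the blocks having a nonzero coefficient in the regression of $Y^{S_0^c}$ on $Y^{S_0}$. The last assertion follows from the definition. □

If a model $(K,m,S,J)$ with an unstructured form is correct, so is $(K,m,S_0,J_0)$. In that case $(S_0,J_0)$ is the usual true couple, with the smallest set of clustering variables.

## 4 The selection procedure

### 4.1 The backward stepwise scheme

Suppose that a score is attached to each set $S$ and each block $j\notin S$, measuring the benefit of adding $j$ to $S$. The scheme starts from the set of all available blocks and alternates two steps.

**Exclusion step.** Among the blocks $j\in S$, find one with the smallest score with respect to $S\setminus j$. Remove it if this score is nonpositive.

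**Inclusion step.** Among the available blocks $j\notin S$, find one with the largest score with respect to $S$. Add it if this score is positive.

A step with no candidate does nothing. The scheme stops when a pair of steps ends at a set from which a pair of steps has already started. Ties are broken arbitrarily.

### 4.2 The two nested searches

To explain $\mathbf y^U$ with blocks of $S$, the scheme is run inside $S$ with the score $\mathrm{BIC}_{\rm reg}(U|J\cup j)-\mathrm{BIC}_{\rm reg}(U|J)$. Its output is denoted $S[U]$.

For each $(K,m)\in\mathcal K_n\times\mathcal M$, the scheme is run on all the blocks with the score
$$\mathrm{BIC}_{\rm diff}(j|S)=\mathrm{BIC}_{\rm clust}(S\cup j|K,m)-\mathrm{BIC}_{\rm clust}(S|K,m)-\mathrm{BIC}_{\rm reg}(j\,|\,S[j]).$$
If its output is $S$, the candidate for $(K,m)$ is the model $(K,m,S,S[S^c])$. The *stepwise procedure* returns a candidate with the largest BIC.

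The inner search never decreases $\mathrm{BIC}_{\rm reg}$. Therefore (1) and (2) give
$$-Q^2\ln n\le\mathrm{BIC}_{\rm diff}(j|S)-\{W(K,m,S\cup j)-W(K,m,S)\}\le0.\tag{3}$$

## 5 Consistency of the procedure and of the criterion

Let $0<\kappa\le\kappa_Q:=\min\{1/(8\Gamma),1/(17Q)\}$, where $\Gamma$ is the constant of Proposition 2 below, which depends only on $Q$. We make the following assumptions.

**(A1)** The law $P$ is not Gaussian, its variance matrix is nonsingular, and $\mathbb E\|Y\|^{1/\kappa}<\infty$.

**(A2)** The floor satisfies $a_n\to0$, and $a_n\ge n^{-\kappa}$ for large $n$.

**(A3)** At least one of the following holds:

- (a) $\lceil\sqrt n\,\rceil\in\mathcal K_n$ for large $n$;
- (b) $P$ has a density $h$ with $\mathbb E|\ln h(Y)|<\infty$, and each $K\ge2$ belongs to $\mathcal K_n$ for large $n$;
- (c) some fixed correct model belongs to $\mathcal N_n$ for large $n$.

Case (a) puts no condition on $P$ and covers the search over all $K\ge2$. Case (b) lets the largest order grow arbitrarily slowly. Case (c) includes the situation where $(K_0,m_0)$ is known.

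**Theorem 1.** *Assume (A1)–(A3), and let $\mathcal M$ consist of unstructured forms. Almost surely, for all large $n$, the stepwise procedure returns $(\hat S,\hat J)=(S_0,J_0)$.*

**Theorem 2.** *Assume (A1)–(A3), and let $(\hat K,\hat m,\hat S,\hat J)$ maximize BIC over $\mathcal N_n$.*

1. *Suppose that $\mathcal M$ is stable and that $P$ is not a finite mixture of possibly singular Gaussian laws. Almost surely, $\hat K\to\infty$ and $(\hat S,\hat J)=(S_0,J_0)$ for all large $n$.*
2. *Suppose that (A3c) holds and that $\ln(1/a_n)=o(\ln n)$, the collection $\mathcal M$ being arbitrary. Almost surely, for all large $n$, the selected model is correct and has the fewest parameters among the correct models of $\mathcal N_n$.*

The proofs compare every model with the benchmark
$$\ell_n^\star=\sup_\pi\ \ell_n(\pi*\phi_{a_n}),$$
where $\pi$ ranges over all probability measures on $\mathbb R^Q$. This is the maximum loglikelihood over the convolution sieve of Geman and Hwang (1982). We use Propositions 2, 3 and 4, stated after the proofs of the theorems, and Lemmas 1 and 2 of the appendices. We fix an outcome for which all their conclusions hold.

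*Proof of Theorem 1.* Proposition 4 gives a $\delta>0$ such that, for large $n$,
$$\mathrm{BIC}(K,m,S,J)\le2\ell_n^\star-\delta n\quad\text{for all }K,\ m\text{ and all nonadmissible }(S,J).\tag{4}$$
Otherwise, as there are finitely many triples $(m,S,J)$, one of them would contradict that proposition along a subsequence.

Next, combine (2), Proposition 2 and the parameter count (9) of Appendix A. Since $2\Gamma\kappa\le1/4$, we obtain for large $n$, all $K\geq 2$ and all unstructured $m$,
$$W(K,m,S)-W(K,m,S')\le-\tfrac K4\ln n\qquad(S_0\subseteq S'\subsetneq S).\tag{5}$$

Call a sequence $(K_n,m_n)\in\mathcal K_n\times\mathcal M$ *competitive* if $W(K_n,m_n,S_0)\ge2\ell_n^\star-o(n)$.

*Study of a competitive sequence.* Proposition 3(i) gives $\lambda(K_n,m_n,S_0)\ln n=o(n)$. As $S_0\ne\emptyset$, it follows that $K_n\ln n=o(n)$. By (2) and Proposition 3(ii),
$$W(K_n,m_n,S)\ge2\ell_n^\star-o(n)\quad\text{for every }S\supseteq S_0.\tag{6}$$
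Suppose that the run for $(K_n,m_n)$ is at a set $S\supseteq S_0$. For large $n$, three facts hold.

- If $j\in S_0$, then $S\setminus j$ is not admissible. By (3), (4) and (6), $\mathrm{BIC}_{\rm diff}(j|S\setminus j)\ge\delta n-o(n)>0$.
- If $j\in S\setminus S_0$, then $\mathrm{BIC}_{\rm diff}(j|S\setminus j)<0$ by (3) and (5).
- If $j\notin S$, then $\mathrm{BIC}_{\rm diff}(j|S)<0$ for the same reason.

The run starts from all the blocks. It therefore removes the blocks of $S_0^c$ one at a time, never adds a block, and stops at $S_0$. By Lemma 2, its candidate is $(K_n,m_n,S_0,J_0)$, whose BIC is at least $W(K_n,m_n,S_0)$.

*Study of the selected sequence.* By Proposition 3(iii), some sequence of models has $W(K_n,m_n,S_n)\ge2\ell_n^\star-o(n)$. By (4), $S_n\supseteq S_0$ for large $n$, and by (5) the sequence $(K_n,m_n)$ is competitive. Its candidate takes part in the final comparison, so the returned model satisfies
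$$\mathrm{BIC}(\hat K,\hat m,\hat S,\hat J)\ge2\ell_n^\star-o(n).$$
By (4), $\hat S\supseteq S_0$. By (1) and (5), the sequence $(\hat K,\hat m)$ is itself competitive. Its candidate thus has variable sets $(S_0,J_0)$ for large $n$. □

*Proof of Theorem 2.* By Proposition 3(iii), the selected model has BIC at least $2\ell_n^\star-o(n)$. Inequality (4) holds for all forms, so $(\hat S,\hat J)$ is admissible for large $n$.

**Case 1.** If $\hat K$ did not tend to infinity, one model $(K,m,S,J)$ would be selected infinitely often. By Proposition 4 and Lemma 1, $P^S$ would be a finite mixture of possibly singular Gaussian laws. By admissibility the same would hold for $P$. Hence $\hat K\to\infty$.

Suppose $\hat S\ne S_0$, and let $\hat m^\flat\in\mathcal M$ be the marginal form defined in Appendix A. By (1), (2), Proposition 2 and (10),
$$\mathrm{BIC}(\hat K,\hat m,\hat S,\hat J)\le W(\hat K,\hat m^\flat,S_0)-\left(\tfrac34\hat K-c_Q-Q^2\right)\ln n.$$
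For large $n$ this contradicts maximality. So $\hat S=S_0$, and Lemma 2 gives $\hat J=J_0$.

**Case 2.** Here $P$ has a Gaussian mixture density $h$, and (A1) and (A2) hold for every $\kappa>0$. We may thus use Proposition 2 along a sequence of values of $\kappa$ tending to zero.

Let $\Xi_n$ be the least dimension of a correct model in $\mathcal N_n$, and $\hat\Xi$ the dimension of the selected model. The sequence $\Xi_n$ is bounded, so only finitely many correct models attain it. Each of them has a representation of $h$ that satisfies the floor for large $n$. The maximum of BIC is therefore at least $2\ell_n(h)-\Xi_n\ln n$.

By Proposition 2(ii) and Lemma 2, this maximum is at most $2\ell_n(h)+o(\hat K\ln n)-\hat\Xi\ln n$. Hence $\hat\Xi\le\Xi_n+o(\hat K)$. Since $\hat\Xi\ge\hat K$, the sequence $\hat K$ is bounded and $\hat\Xi\le\Xi_n$ for large $n$.

In particular, only finitely many models are selected. Any model selected infinitely often is correct, by Proposition 4 and Lemma 1. □

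We now prove the three propositions. By (A1) and the Borel-Cantelli lemma, $\|\mathbf y_n\|/n^\kappa\to0$ almost surely. Hence, almost surely for large $n$,
$$\max_{i\le n}\|\mathbf y_i\|\le n^\kappa.\tag{7}$$
The first proposition bounds what a mixture can gain from irrelevant variables.

**Proposition 2.** *There is a constant $\Gamma$, depending only on $Q$, with the following property. Under (A1) and (A2), almost surely for large $n$, the following inequalities hold simultaneously for all $K$.*

*(i) If $S_0\subseteq S'\subsetneq S$ and $m$ is one of the 24 forms of Table 1, then*
$$\ell_{\rm clust}(K,m,S)\le\ell_{\rm clust}(K,m^\flat,S')+\ell_{\rm reg}(S\setminus S'|S')+\Gamma\kappa K\ln n.$$

*(ii) If $P^S$ has a Gaussian mixture density $h^S$ with $K_0$ components, then for every form $m$,*
$$\ell_{\rm clust}(K,m,S)\le\ell_n(h^S)+\Gamma\kappa(K+K_0)\ln n.$$

*Proof.* Let $N$ be the power of two with $N/2<n\le N$, and put $R=N^\kappa$ and $\Lambda=R^3$. Let $\mathcal G_{K,N}$ be the set of $K$-component mixtures on $\mathbb R^{\sharp S}$ whose means have norm at most $R$ and whose variance eigenvalues are at least $1/R$.

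An EM update of the means alone preserves the form and the floor, does not decrease the likelihood, and moves the means into the convex hull of the data. The means of components with zero proportion can be set to zero. By (7) and (A2), the supremum defining $\ell_{\rm clust}$ may thus be restricted to $\mathcal F_n(K,m,S)\cap\mathcal G_{K,N}$.

*Part (i).* Put $U=S\setminus S'$. Since $S'$ is admissible, $Y^U$ has a Gaussian regression density $h(z^U|z^{S'})$ given $Y^{S'}$. For $f\in\mathcal G_{K,N}$, with marginal $f^{S'}$, define
$$f^\circ(z)=f^{S'}(z^{S'})\,h(z^U|z^{S'}).$$
Then $f(z)/f^\circ(z)=f(z^U|z^{S'})/h(z^U|z^{S'})$. Conditioning on $Y^{S'}$ gives
$$\mathbb E\,[f(Y^S)/f^\circ(Y^S)]=1,$$
whatever the law of $Y^{S'}$. Following the averaging device for likelihood ratios (see van de Geer, 2000), set
$$u=\ln\frac{f+f^\circ}{2f^\circ}\ \text{ on }[-\Lambda,\Lambda]^{\sharp S},\qquad u=-\ln2\ \text{ elsewhere}.$$

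We check that $u$ belongs to the class $\mathcal U_{2K}$ of Appendix C once $N$ exceeds a threshold which depends neither on $K$ nor on $f$. Below, $c$ depends only on $P$.

- We have $u\ge-\ln2$ and $\mathbb Ee^{u(Y^S)}\le1$.
- Both $f$ and $f^\circ$ are nonnegative combinations of $K$ exponentials of quadratic polynomials. Their nonconstant coefficients are bounded in absolute value by $R^2+c\le\Lambda$.
- The density $f(\cdot|z^{S'})$ is a Gaussian mixture whose precision matrices are principal submatrices of the $\Sigma_k^{-1}$. It is therefore at most $R^{Q/2}$. Moreover $h(z^U|z^{S'})\ge e^{-c\Lambda^2}$ on the cube. Hence $u\le\Lambda^3$.

On the cube, concavity of the logarithm gives $\ln(f/f^\circ)\le2u$. Let $C$ be the constant of Proposition 5 and put $\Gamma=24C$. Then $3\kappa\le1/C$, so Proposition 5 applies for large $N$. Its failure probabilities $2N^{-3\kappa}$ are summable over the powers of two. Almost surely for large $n$, for all $K$ and all $f\in\mathcal G_{K,N}$,
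$$\ell_n(f)-\ell_n(f^\circ)\le4CK\ln\Lambda\le\Gamma\kappa K\ln n.$$
If $f\in\mathcal F_n(K,m,S)$, then $f^{S'}\in\mathcal F_n(K,m^\flat,S')$, because principal submatrices inherit the floor. Therefore $\ell_n(f^\circ)\le\ell_{\rm clust}(K,m^\flat,S')+\ell_{\rm reg}(U|S')$.

*Part (ii).* Repeat the argument with $f^\circ=h^S$. We have $f\le R^{Q/2}$, and $h^S\ge e^{-c\Lambda^2}$ on the cube, so $u\in\mathcal U_{K+K_0}$. □

The second proposition shows that $2\ell_n^\star$ is the best value of the criterion, up to $o(n)$.

**Proposition 3.** *Under (A1)–(A3), the following statements hold almost surely, with remainders uniform in the model.*

*(i) For every model, $\ell_{\rm clust}(K,m,S)+\ell_{\rm reg}(S^c|J)\le\ell_n^\star+o(n)$.*

*(ii) If $m$ is unstructured and $S\supseteq S_0$, then*
$$\ell_{\rm clust}(K,m,S)\ge\ell_{\rm clust}(K,m,S_0)+\ell_{\rm reg}(S\setminus S_0|S_0)-o(n).$$

*(iii) $\max_{K\in\mathcal K_n,\,m\in\mathcal M,\,S}W(K,m,S)\ge2\ell_n^\star-o(n)$.*

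*Proof.* *Parts (i) and (ii).* Let $f\in\mathcal F_n(K,m,S)$, $J\subseteq S$ and $U\subseteq S^c$. Let $g$ be the product of $f$ and the fitted regression density of $\mathbf y^U$ on $\mathbf y^J$. It is a Gaussian mixture with precision matrices $(\Sigma_k^{-1}\oplus0)+H_n$, where $H_n$ depends only on the regression estimates. These estimates converge by Lemma 2, so $\|H_n\|\le c$ for large $n$.

Multiply all the variance matrices of $g$ by $1+ca_n$. The resulting mixture $\tilde g$ satisfies the floor, and
$$\tilde g\ge(1+ca_n)^{-Q/2}g.\tag{8}$$
In particular $\ell_n(\tilde g)\ge\ell_n(g)-O(na_n)$.

A mixture on $\mathbb R^Q$ that satisfies the floor can be written $\pi*\phi_{a_n}$, which gives (i). If $m$ is unstructured, $\tilde g$ has form $m$. Applying this to the sets $S_0$ and $S\setminus S_0$ gives (ii).

*Part (iii): discretization of the benchmark.* Put $R=n^\kappa$ and $K=\lceil\sqrt n\,\rceil$. Take a grid of $[-R,R]^Q$ with mesh at most $R^{-3}$ and with $G\le(2R^4+2)^Q$ points. Since $\kappa\le1/(17Q)$, we have $G\le n^{1/4}$ for large $n$. Let $\mathcal H_n$ be the set of mixtures of $K$ components with equal proportions, variance $a_nI$ and means on the grid.

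Take any $\pi$ and modify it in three steps.

1. Project $\pi$ onto the cube. By (7), this does not decrease $\pi*\phi_{a_n}$ at the observations.
2. Move each point to a nearest grid point. This changes the log density at each observation by at most $2Q/R$.
3. Give a grid point of mass $w$ a total of $\lceil(K-G)w\rceil$ components, and place the remaining components anywhere on the grid. The new density is at least $1-G/K$ times the previous one.

It follows that
$$\max_{f\in\mathcal H_n}\ell_n(f)\ge\ell_n^\star-o(n).$$

*Under (A3a).* The elements of $\mathcal H_n$ belong to every form, and their penalty is $O(\sqrt n\ln n)$. This proves (iii), with $S$ equal to all the blocks.

*Under (A3b) or (A3c).* Now $P$ has a density $h$. For each fixed density $f$, Markov's inequality gives
$$\mathbb P\{\ell_n(f)-\ell_n(h)>n^{2/3}\}\le e^{-n^{2/3}}.$$
The set $\mathcal H_n$ is deterministic and has at most $G^K=e^{O(\sqrt n\ln n)}$ elements. By the Borel-Cantelli lemma, $\ell_n^\star\le\ell_n(h)+o(n)$ almost surely.

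Under (A3c), the correct model has BIC at least $2\ell_n(h)-O(\ln n)$ for large $n$, and (1) gives (iii).

Under (A3b), every fixed mixture $f$ of form $[pLI]$ with at least two components is available for large $n$, with penalty $O(\ln n)$. By the strong law of large numbers, it suffices to show that the supremum of $\mathbb E\ln f(Y)$ over these mixtures is at least $\mathbb E\ln h(Y)$.

For $\epsilon,\sigma\in(0,1)$, let $\pi=(1-\epsilon)P+\epsilon\,\mathcal N(0,(1-\sigma)I)$ and
$$f_\sigma=\pi*\phi_\sigma=(1-\epsilon)\,h*\phi_\sigma+\epsilon\phi_1.$$
We have $f_\sigma\ge\epsilon\phi_1$, and $h*\phi_\sigma\to h$ almost everywhere as $\sigma\to0$. Fatou's lemma yields
$$\liminf_{\sigma\to0}\mathbb E\ln f_\sigma(Y)\ge\mathbb E\ln h(Y)+\ln(1-\epsilon).$$
Fix $\sigma$. Choose points $\xi_1,\xi_2,\dots$ whose empirical measures converge weakly to $\pi$ and have bounded second moments, as almost every sample from $\pi$ does. Then $f_{\sigma,K}=K^{-1}\sum_{k\le K}\phi_\sigma(\cdot-\xi_k)$ tends pointwise to $f_\sigma$. By Jensen's inequality, $\ln f_{\sigma,K}(y)\ge-c(1+\|y\|^2)$ with $c$ independent of $K$. A second use of Fatou's lemma gives $\liminf_K\mathbb E\ln f_{\sigma,K}(Y)\ge\mathbb E\ln f_\sigma(Y)$. Since $\epsilon$ is arbitrary, the proof is complete. □

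The last proposition shows that a model can approach the benchmark only by approaching $P$. Its proof avoids the Kullback-Leibler divergence from $P$, which may be infinite for every model.

**Proposition 4.** *Under (A1) and (A2), the following holds almost surely. If $(m,S,J)$ is fixed and $\mathrm{BIC}(K_n,m,S,J)\ge2\ell_n^\star-o(n)$ along a subsequence, then $(S,J)$ is admissible, and $P^S$ is the weak limit of densities $f_n\in\mathcal F(K_n,m,S)$ along this subsequence.*

*Proof.* We work on the almost sure event where the empirical measures converge weakly to $P$, together with their first and second moments. All limits are taken along the subsequence.

Choose $f_n\in\mathcal F_n(K_n,m,S)$ with loglikelihood within 1 of the supremum. Construct $g_n$ and $\tilde g_n=\pi_n*\phi_{a_n}$ on $\mathbb R^Q$ as in (8). Then
$$\ell_n(\tilde g_n)\ge\ell_n^\star-o(n)\ge\ell_n(\phi_1)-o(n)\ge-O(n).$$

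Define the posterior distributions
$$\pi_{n,i}(d\xi)=\phi_{a_n}(\mathbf y_i-\xi)\,\pi_n(d\xi)/\tilde g_n(\mathbf y_i).$$
The inequality $\mathrm{KL}[\pi_{n,i},\pi_n]\ge0$ reads
$$\int\|\mathbf y_i-\xi\|^2\pi_{n,i}(d\xi)\le-Qa_n\ln(2\pi a_n)-2a_n\ln\tilde g_n(\mathbf y_i).$$
The average over $i$ of the right side has a nonpositive upper limit. Thus, for every Lipschitz function $\psi$ with $|\psi|\le1$,
$$\frac1n\sum_{i=1}^n\int\psi\,d\pi_{n,i}\longrightarrow\int\psi\,dP.$$

For $t>0$, let $\pi_n^t$ be the probability measure proportional to $e^{t\psi}\pi_n$. Jensen's inequality and Hoeffding's lemma give
$$\ln\frac{\pi_n^t*\phi_{a_n}(\mathbf y_i)}{\tilde g_n(\mathbf y_i)}=\ln\int e^{t\psi}d\pi_{n,i}-\ln\int e^{t\psi}d\pi_n\ge t\int\psi\,d\pi_{n,i}-t\int\psi\,d\pi_n-\frac{t^2}2.$$
The sum over $i$ of the left side is at most $\ell_n^\star-\ell_n(\tilde g_n)=o(n)$. Hence
$$\limsup\left(\int\psi\,dP-\int\psi\,d\pi_n\right)\le t/2.$$
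Let $t\to0$, and apply the result also to $-\psi$. This shows that $\pi_n$ converges weakly to $P$. So does $\tilde g_n$, since $a_n\to0$. So does $g_n$, since (8) implies that its total variation distance to $\tilde g_n$ tends to zero. In particular, $f_n$ converges weakly to $P^S$.

Let $(\hat b,\hat B,\hat\Omega)$ be the regression estimates, which converge to a limit $(b,B,\Omega)$. Under $g_n$, the pair $(y^S,\ y^{S^c}-\hat b-\hat By^J)$ has law $f_n\otimes\mathcal N(0,\hat\Omega)$. Passing to the limit, $(Y^S,\ Y^{S^c}-b-BY^J)$ has law $P^S\otimes\mathcal N(0,\Omega)$. Thus $(S,J)$ is admissible. □

## 6 Examples

In this section each block is one variable, and the $E_j$ are independent standard Gaussian variables, independent of $Y^1$. In the first two examples, $a_n=1/\ln n$ and $\mathcal M=\{[pLC]\}$.

### 6.1 Discrete clusters

Let $Y^1$ follow a mixture of two Poisson laws with positive means, and let $Y^2=3Y^1+E_2$ and $Y^3=E_3$. Then $(S_0,J_0)=(\{1\},\{1\})$. Every competing model is at infinite Kullback-Leibler divergence from $P$. Nevertheless, with $\mathcal K_n=\{2,3,\dots\}$, both the stepwise procedure and the exact maximizer eventually select $(S_0,J_0)$, almost surely.

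### 6.2 A correct model for which the exact maximizer fails

Let $Y^1\sim\frac12\mathcal N(-2,1)+\frac12\mathcal N(2,1)$, and
$$Y^2=Y^1+E_2,\qquad Y^3=Y^2+E_3,\qquad Y^4=Y^2+E_4.$$
Take $\mathcal K_n=\{2\}$, so that the order and the form are known. Again $(S_0,J_0)=(\{1\},\{1\})$.

The only correct model with $S=\{1\}$ has $3+12=15$ parameters. The model with $S=\{1,2\}$ and $J=\{2\}$ is also correct and has $7+7=14$ parameters. By part 2 of Theorem 2, the exact maximizer almost surely keeps an irrelevant variable for all large $n$. By Theorem 1, the stepwise procedure returns $(S_0,J_0)$.

The reason is that moving $Y^2$ into $S$ saves coefficients in the regression of $Y^3$ and $Y^4$. The score $\mathrm{BIC}_{\rm diff}$ ignores this saving. The example shows that the hypothesis on $P$ in part 1 of Theorem 2 cannot be dropped. It does not contradict the theorem of Maugis *et al.* (2007), whose uniqueness hypothesis fails here.

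### 6.3 A floor that decreases too fast

The floor cannot be an arbitrary power of $n$. Assume (A1), $n\in\mathcal K_n$ and $a_n\le n^{-\gamma(Q)-4}$. Using all the variables and one component of variance $a_nI$ per observation gives a BIC of at least
$$-nQ\ln(2\pi a_n)-(\gamma(Q)+3)\,n\ln n.$$
Almost surely, every model with $S^c\ne\emptyset$ has BIC at most $-n(Q-1)\ln(2\pi a_n)+O(n)$. The exact maximizer therefore eventually keeps all the variables, whatever $S_0$ is.

## 7 Discussion

The consistency of this variable selection method rests on its regression part. The mixture part only has to be flexible: it need not be true, and the selected number of components need not converge. Moreover, the backward search is more than a computational shortcut, since it is consistent in situations where the exact maximizer is not.

Proposition 1 also says what the method estimates in general, namely the smallest set of variables that accounts for all departures from normality. A skewed variable independent of the others belongs to $S_0$ even if it shows no groups. This should be kept in mind when the selected variables are interpreted.

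Our results have limitations. The dimension $Q$ is fixed, and the likelihood of each model is assumed to be maximized globally. The constant $\kappa_Q$ is small and has not been optimized, and we do not know whether a finite variance would suffice in (A1). Theorem 1 covers the four unstructured forms, because it needs both marginals and regression extensions to keep their form. Part 1 of Theorem 2 leaves out the four forms with a common free orientation and varying shapes.

# Appendices

## A Mixture forms and their marginals

For $s=\sharp S\ge1$, the number $\lambda(K,m,S)$ is an affine function of $K$. Its slope is $s+e_m(s)$ for equal proportions and $s+e_m(s)+1$ for free proportions, with $e_m$ given in Table 1. Every marginal of a mixture of form $m$ has the form $m^\flat$ shown in the table, with the same constraint on the proportions.

| Variance structure of $m$ | $e_m(s)$ | Variance structure of $m^\flat$ |
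|---|---|---|
| $LI$, $LB$, $LC$ | $0$ | unchanged |
| $L_kI$, $L_kB$, $L_kC$ | $1$ | unchanged |
| $LB_k$ | $s-1$ | $L_kB_k$ |
| $L_kB_k$ | $s$ | unchanged |
| $LD_k'AD_k$ | $s(s-1)/2$ | $L_kC_k$ |
| $L_kD_k'AD_k$ | $s(s-1)/2+1$ | $L_kC_k$ |
| $LC_k$ | $s(s+1)/2-1$ | $L_kC_k$ |
| $L_kC_k$ | $s(s+1)/2$ | unchanged |

*Table 1: Twelve variance structures, giving 24 forms. The volume $L$ is a scalar, $D$ is orthogonal, $A$ and $B$ are positive diagonal with determinant one, and $C$ is positive definite with determinant one. An index $k$ marks a factor that varies between components.*

A collection $\mathcal M$ is *stable* if it consists of forms of Table 1 and contains $m^\flat$ whenever it contains $m$.

Let $\emptyset\ne S'\subsetneq S$, with dimensions $s'<s$. Note that $\nu(S\setminus S',S')=\gamma(s)-\gamma(s')$. An unstructured form satisfies $m^\flat=m$. It has $Ks$ mean parameters and either one or $K$ free variance matrices. So, for $K\ge2$,
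$$\lambda(K,m,S)-\lambda(K,m,S')-\nu(S\setminus S',S')\ge(K-1)(s-s')\ge K/2.\tag{9}$$
Every row of the table satisfies $e_m(s)\ge e_{m^\flat}(s')$. Hence, for all 24 forms and some constant $c_Q$ depending only on $Q$,
$$\lambda(K,m,S)-\lambda(K,m^\flat,S')-\nu(S\setminus S',S')\ge K-c_Q.\tag{10}$$

**Lemma 1.** *Fix $K$, $S$ and any of the 28 forms $m$. A probability measure that is a weak limit of elements of $\mathcal F(K,m,S)$ is a mixture of at most $K$ possibly singular Gaussian laws. If it has a density, it belongs to $\mathcal F(K,m,S)$.*

*Proof.* Pass to a subsequence along which the proportions converge. A component with positive limiting proportion is dominated by a constant multiple of a tight sequence, so it is tight. Its mean and variance are then bounded, and converge along a further subsequence. This proves the first claim.

If the limit has a density, these limiting variances are nonsingular. Their volumes, shapes and orientations converge along a subsequence, and the constraints of the form pass to the limit. The components with zero limiting proportion can be given the parameters of one of the others. □

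## B The regression part

**Lemma 2.** *Under (A1), the following statements hold almost surely.*

1. *For all disjoint $U$ and $J$, the regression estimates converge to the population least squares coefficients and residual variance $\Omega_{U|J}$, which is nonsingular.*
2. *If $(S,J)$ is admissible, $\ell_{\rm reg}(S^c|J)$ differs from the loglikelihood of the true regression by $O(\ln\ln n)$.*
3. *For large $n$, $J_0$ is the unique maximizer of $\mathrm{BIC}_{\rm reg}(S_0^c|J)$ over $J\subseteq S_0$, and $S_0[S_0^c]=J_0$.*

*Proof.* The argument is classical (see Nishii, 1988). The estimates are continuous functions of the first two empirical moments, which gives the first claim.

For the second, apply the law of the iterated logarithm to $E$, $EE'$ and $Y^JE'$, which are square integrable. The estimation error is then $O(\sqrt{\ln\ln n/n})$. The Hessian of the loglikelihood is $O(n)$ near the true parameter, and a Taylor expansion at the maximizer gives the claim.

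For the third, let $U=S_0^c$. If $U$ is empty, the claim holds by the convention of Section 3. Otherwise, take first $J\not\supseteq J_0$. The matrix $\Omega_{U|J}-\Omega_{U|J_0}$ is positive semidefinite and nonzero, so
$$\frac1n\{\mathrm{BIC}_{\rm reg}(U|J)-\mathrm{BIC}_{\rm reg}(U|J_0)\}\to\ln|\Omega_{U|J_0}|-\ln|\Omega_{U|J}|<0.$$
If $J\supseteq J_0$, the second claim shows that adding a block lowers the criterion by an amount of exact order $\ln n$. Thus $J_0$ is the unique maximizer. The backward search removes the blocks of $S_0\setminus J_0$ one by one, adds none, and stops at $J_0$. □

## C A maximal inequality for the consistency proof

Let $Z,Z_1,Z_2,\dots$ be independent with an arbitrary common law on $\mathbb R^d$, $d\le Q$. Write $\|u\|_2^2=\mathbb E\,u(Z)^2$.

Given $\Lambda$, let $\mathcal E_K$ be the set of functions $F=\sum_{k=1}^Kc_ke^{q_k}$. Here the $c_k$ are nonnegative and not all zero, and the $q_k$ are polynomials of degree at most two, with no constant term and with coefficients in $[-\Lambda,\Lambda]$.

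Let $\mathcal U_K$ be the set of functions $u:\mathbb R^d\to[-\ln2,\Lambda^3]$ such that:

- $\mathbb E\,e^{u(Z)}\le1$;
- $u=\ln F_1-\ln F_2$ on $[-\Lambda,\Lambda]^d$, for some $F_1,F_2\in\mathcal E_K$;
- $u=-\ln2$ outside this cube.

**Proposition 5.** *There is a constant $C$, depending only on $Q$, with the following property. If $N$ is an integer and $2\le\ln N\le\Lambda\le N^{1/C}$, then with probability at least $1-2/\Lambda$,*
$$\sum_{i=1}^nu(Z_i)\le CK\ln\Lambda\qquad\text{for all }K\ge1,\ u\in\mathcal U_K,\ N/2\le n\le N.$$

A global entropy bound would give a factor $\ln N$ in place of $\ln\Lambda$, with a constant too large for comparison with BIC. Gassiat and van Handel (2013) overcome the analogous difficulty for location mixtures with local entropy bounds. We localize by combining polynomial approximation, a standard tool for Gaussian mixtures (Ghosal and van der Vaart, 2001), with the counting of sign patterns used by Goldberg and Jerrum (1995). The two published results we need are Lemmas 3 and 4, stated after the proof.

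*Proof.* All constants implied by $O(\cdot)$ depend only on $Q$. We write $\gamma=\gamma(d)$, which is the number of coefficients of each $q_k$, and $\mathbb G_n(v)=\sum_{i\le n}\{v(Z_i)-\mathbb Ev(Z)\}$.

*Step 1: approximation by one linear space.* Partition the cube into $\Lambda^{O(1)}$ cubic cells of side at most $\rho=1/(12\gamma\Lambda^2)$. Let $z$ belong to a cell with center $z_0$, let $F\in\mathcal E_K$, and let $t\in\mathbb C$ satisfy $|t|\le2$. Then
$$|q_k(z_0+t(z-z_0))-q_k(z_0)|\le3\gamma\Lambda^2\rho=1/4.$$
The ratio $F(z_0+t(z-z_0))/F(z_0)$ is thus a convex combination of complex numbers within $e^{1/4}-1<1/2$ of 1. Its logarithm is holomorphic in $t$ and has modulus at most 1.

The Taylor coefficient of order $j$ of this logarithm at $t=0$ is a polynomial of degree at most $j$ in $z$. By Cauchy's inequality, its modulus is at most $2^{-j}$. So $\ln F$ is within $1/(2N)$, on each cell, of a polynomial of degree at most $\lceil\log_2(2N)\rceil=O(\Lambda)$.

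Let $V$ be the space of functions that are polynomials of at most this degree on each cell and are constant outside the cube. It does not depend on $K$, and its dimension is $D\le\Lambda^{O(1)}$. Every $u\in\bigcup_K\mathcal U_K$ has an approximation $v_u\in V$ with
$$\sup|u-v_u|\le1/N.\tag{11}$$
Put $\epsilon=(D\Lambda)^{-1/2}$. For $C$ large enough, the hypothesis on $\Lambda$ gives $N^{-1/2}\le\epsilon\le1$.

*Step 2: the empirical process on $V$.* Let $\psi_1,\dots,\psi_{D'}$, with $D'\le D$, be an orthonormal basis of $V$ modulo the functions of zero norm. These functions form a finite-dimensional space, so almost surely they all vanish at all the $Z_i$.

The process $\sum_a\mathbb G_n(\psi_a)^2$ is a nonnegative submartingale, with mean at most $ND$ at time $N$. By the inequalities of Doob and Cauchy-Schwarz, with probability at least $1-1/\Lambda$,
$$|\mathbb G_n(v)|\le\sqrt N\,\|v\|_2/\epsilon\qquad\text{for all }v\in V,\ n\le N.\tag{12}$$

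*Step 3: a partition of $\mathcal U_K$.* We show that $\mathcal U_K$ can be divided into $M_K\le\Lambda^{O(K)}$ deterministic classes such that
$$\|v_u-v_{u'}\|_2\le\epsilon\|u'\|_2+9/N\tag{13}$$
whenever $u$ and $u'$ belong to the same class.

Apply Lemma 3 to the pairwise products of a basis of $V$. It gives at most $D^2+1$ points $z_l$, and weights $w_l\ge0$ with sum one, such that
$$\|v\|_2=|v|_w:=\Big(\sum_lw_lv(z_l)^2\Big)^{1/2}\qquad(v\in V).$$
All the functions $u$ agree outside the cube, so only the points $z_l$ inside it matter for the partition.

At these points, $|q_k(z_l)|\le H:=\gamma\Lambda^3$. Let $\tau$ be the Taylor polynomial of the exponential of degree $r=\lceil8H+\ln(4N)\rceil$. For $|x|\le H$,
$$|e^{-x}\tau(x)-1|\le e^{2H}\left(\frac{eH}{r+1}\right)^{r+1}\le\frac1{4N}.$$
Choose a representation $(F_1,F_2)$ of each $u$. Replace each $e^{q_k}$ by $\tau(q_k)$, obtaining $\tilde F_1$ and $\tilde F_2$. These functions are positive at the $z_l$, and $\tilde u_l=\ln\{\tilde F_1(z_l)/\tilde F_2(z_l)\}$ satisfies $|\tilde u_l-u(z_l)|\le1/N$.

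Consider the thresholds $\pm(1+\epsilon)^j/N$, for $j$ ranging from 0 to the first index at which $(1+\epsilon)^j/N\ge\Lambda^3+1$. There are $O(\epsilon^{-1}\ln(N\Lambda))\le\Lambda^{O(1)}$ of them. Classify the functions $u$ by the signs of $\tilde u_l-\theta$, over all points $z_l$ in the cube and all thresholds $\theta$.

These are the signs of $\tilde F_1(z_l)-e^\theta\tilde F_2(z_l)$. Each of these expressions is a polynomial of degree at most $r+1\le\Lambda^{O(1)}$ in the $2K(\gamma+1)$ parameters of $(F_1,F_2)$. By Lemma 4, there are at most $\Lambda^{O(K)}$ classes.

Within a class, $|\tilde u_l-\tilde u_l'|\le\epsilon|\tilde u_l'|+2/N$. Hence $|u(z_l)-u'(z_l)|\le\epsilon|u'(z_l)|+5/N$ for all $l$. By (11),
$$\|v_u-v_{u'}\|_2=|v_u-v_{u'}|_w\le\epsilon|u'|_w+7/N,\qquad|u'|_w\le\|v_{u'}\|_2+1/N\le\|u'\|_2+2/N.$$
This proves (13).

*Step 4: one representative per class.* For $x\ge-\ln2$, we have $(e^{x/2}-1)^2\ge x^2/8$. Since $\mathbb Ee^{u(Z)}\le1$,
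$$\mathbb E\,e^{u(Z)/2}\le1-\tfrac12\,\mathbb E(e^{u(Z)/2}-1)^2\le1-\|u\|_2^2/16.$$
Thus $\exp\{\frac12\sum_{i\le n}u(Z_i)+n\|u\|_2^2/16\}$ is a nonnegative supermartingale starting at 1.

In each class, choose a representative $u'$ whose expectation is within $1/N$ of the supremum of the expectations over the class. Put $t_K=\ln(2^KM_K\Lambda)=O(K\ln\Lambda)$. Apply the maximal inequality for nonnegative supermartingales, with a union bound over the classes and over $K$. With probability at least $1-1/\Lambda$, for all $K$, all representatives $u'$ in $\mathcal U_K$ and all $n$,
$$\sum_{i\le n}u'(Z_i)\le2t_K-n\|u'\|_2^2/8.\tag{14}$$

*Step 5: conclusion.* Suppose that (12) and (14) hold. Let $u\in\mathcal U_K$ have representative $u'$, and let $N/2\le n\le N$. By (11), (12) and (13),
$$\mathbb G_n(u-u')\le\sqrt N\|u'\|_2+\frac9{\epsilon\sqrt N}+4\le\sqrt N\|u'\|_2+13.$$
The choice of $u'$ gives $n\,\mathbb E(u-u')(Z)\le1$. Therefore
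$$\sum_{i\le n}u(Z_i)\le2t_K-\frac N{16}\|u'\|_2^2+\sqrt N\|u'\|_2+14\le2t_K+18.$$
This is at most $CK\ln\Lambda$ for $C$ large enough. □

**Lemma 3** (Richter, 1957). *Let $\Psi:\mathbb R^d\to\mathbb R^p$ be measurable, with $\mathbb E\|\Psi(Z)\|<\infty$. Then $\mathbb E\Psi(Z)$ is a convex combination of at most $p+1$ values of $\Psi$.*

**Lemma 4** (Warren, 1968; Goldberg and Jerrum, 1995). *Consider $M\ge1$ real polynomials of degree at most $r\ge1$ in $p\geq 1$ variables. Their vector of signs takes at most $(8erM)^p$ values in $\{-1,0,1\}^M$.*

The published bound in Lemma 4 is $(8erM/p)^p$ for $M\ge p$. For $M<p$, the trivial bound $3^M$ suffices.
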